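\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\def\Tr{\mathrm{Tr}}

\begin{document}

\title{Large Deviations of Conductance and Shot Noise from a Tridiagonal Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the large deviation laws of Vivo, Majumdar and
Bohigas for the conductance and the shot noise of a chaotic cavity with two
ideal $N$-channel leads. It applies to the probability densities themselves,
for every fixed Dyson index $\beta>0$, and the error in their logarithms is
$O(N\ln N)$ on compact subsets of the interior of the rescaled range. No
equilibrium measure has to be found. Both rate functions, with their third
order singularities, follow from the inequality $\ln z\le z-1$ applied to the
entries of a tridiagonal matrix.
\end{abstract}

\maketitle

A chaotic cavity attached to two ideal leads, with $N$ open channels in each,
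is described at low temperature by $N$ transmission eigenvalues
$T_i\in[0,1]$. In natural units its conductance is $G=\sum_iT_i$ and its shot
noise power is $P=\sum_iT_i(1-T_i)$. Random matrix theory~\cite{reviews}
assigns to the eigenvalues a joint density proportional to
\begin{equation}\label{jpd}
\Delta(T)^\beta\prod_{i=1}^NT_i^{\beta/2-1},\qquad
\Delta(T)=\prod_{j<k}|T_j-T_k|.
\end{equation}
The physical symmetry classes have $\beta=1,2,4$, but we allow any fixed
$\beta>0$. We write $\mathcal P_G$ and $\mathcal P_P$ for the densities of $G$
and $P$.

The large $N$ form of these densities was discovered by Vivo, Majumdar and
Bohigas~\cite{VMB}. They treated \eqref{jpd} as a Coulomb gas, solved a
singular integral equation in each of its phases, evaluated the action and
inverted a Laplace transform. Cunden, Facchi and Vivo~\cite{CFV} later avoided
the evaluation of the action by a thermodynamic identity. Their route still
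needs the equilibrium densities, and its rigorous basis is the large deviation
principle for the empirical measure~\cite{LDP}. That principle concerns
probabilities of intervals, so a further argument is required to reach the
value of a density at a point.

In this Letter we prove the result of \cite{VMB} without any of these tools.
The statement is that, as $N\to\infty$,
\begin{align}
\ln\mathcal P_G(Nx)&=-\tfrac\beta2N^2\Psi_G(x)+O(N\ln N),\label{lawG}\\
\ln\mathcal P_P(Nx)&=-\tfrac\beta2N^2\Psi_P(x)+O(N\ln N),\label{lawP}
\end{align}
uniformly for $x$ in compact subsets of $(0,1)$ and $(0,\frac14)$
respectively, where
\begin{equation}\label{Psi}
\Psi_G(x)=\begin{cases}
\frac12-\ln(4x), & 0<x\le\frac14,\\[2pt]
8(x-\frac12)^2, & \frac14\le x\le\frac34,\\[2pt]
\frac12-\ln[4(1-x)], & \frac34\le x<1,
\end{cases}
\end{equation}
and $\Psi_P(x)=\frac12\Psi_G(4x)$. At the ends of the two ranges the densities
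vanish and the rate functions are infinite. The function $\Psi_G$ is
nonnegative, convex and twice continuously differentiable. Its third derivative
jumps at $x=\frac14,\frac34$, so that of $\Psi_P$ jumps at
$x=\frac1{16},\frac3{16}$.

The proof has three steps. We replace the density of $G$ by the largest value
of $\Delta$ at fixed trace. We find this value by writing $\Delta$ in terms of
a tridiagonal matrix. We then reduce the shot noise to two copies of the same
maximum with half as many channels.

Several ingredients are borrowed. Identity \eqref{krylov} below is familiar
from the tridiagonal models of Dumitriu and Edelman~\cite{DE}. Maximizing a
discriminant at fixed trace is a problem of Schur~\cite{Schur}, and maximizing
determinants through recurrence coefficients is standard in the theory of
canonical moments~\cite{DS}. The work closest in spirit is that of
Balasubramanian, Magan and Wu~\cite{BMW}, who take a saddle point in the
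tridiagonal entries, assuming them to vary smoothly. A piecewise linear profile
like \eqref{h} occurs in the orthogonal polynomial solution of the
Gross--Witten model~\cite{GW}. The even--odd splitting in the third step comes
from the study of singular values~\cite{fold}, and at $\beta=2$ it is known to
relate shot noise to conductance~\cite{Kanzieper}. What we add is the
observation that the two walls and the trace can be replaced by the linear
inequalities \eqref{linear}. This gives the two-sided bound \eqref{main} at
finite $N$, in all phases at once.

We begin with the reduction to a maximum, in a form that serves both
observables. Let $K_g=\{u\in[0,1]^N:\sum_iu_i=g\}$, with the permutation
invariant measure $du_1\cdots du_{N-1}$. Let $D(u)$ be $\Delta(u)$ or, more
generally, the largest of several products, each made of some of the factors
of $\Delta(u)$. Put $\Pi=\prod_iu_i(1-u_i)$ and $\gamma=\frac12\min(\beta,1)$.
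Suppose that a continuous function $F$ on $(0,1)^N$ obeys
\begin{equation}\label{hyp}
e^{-CN}\,\Pi^{\beta/2}D^\beta\le F\le e^{CN}\,\Pi^{\gamma-1}D^\beta,
\end{equation}
with $C$ depending only on $\beta$. Once normalized, $I(g)=\int_{K_g}F$ is the
density of $\sum_iu_i$ under the weight $F$. We claim that for large $N$
\begin{equation}\label{laplace}
-O(N\ln N)\le\ln I(Nx)-\beta\ln\max_{K_{Nx}}D\le O(N).
\end{equation}
The upper bound is uniform for $0<x<1$, and the lower bound is uniform on
compact subsets.

For the upper bound, note that $\int_{K_g}\Pi^{\gamma-1}$ is the $N$-fold
convolution of $w(u)=[u(1-u)]^{\gamma-1}\mathbf 1_{(0,1)}(u)$. By Young's
inequality it is at most $\|w\|_{N/(N-1)}^N$. This is $e^{O(N)}$, because
$w\in L^r$ for some $r>1$~\cite{continuity}.

For the lower bound, let $u^*$ maximize $D$ on $K_{Nx}$ and put
$\delta=\frac12\min(x,1-x)$. The points $v\in K_{Nx}$ with all coordinates in
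$[\delta,1-\delta]$ include those with $|v_i-x|\le\delta/N$ for $i<N$. Hence
they fill a volume of at least $(2\delta/N)^{N-1}$. By symmetry, a fraction of
at least $1/N!$ of them have their coordinates in the same order as $u^*$. For
such $v$ consider
\[
u=(1-1/N)\,u^*+v/N\in K_{Nx}.
\]
Every distance $|u_j-u_k|$ is at least $(1-1/N)|u_j^*-u_k^*|$, so
$D(u)\ge e^{-N/2}D(u^*)$. Also $\Pi(u)\ge(\delta/2N)^N$. These points $u$ fill
a volume of at least $(2\delta/N^2)^{N-1}/N!$, and integrating over them
proves \eqref{laplace}.

The second step is to compute $M_N(G)=\max_{K_G}\Delta$. The reflection
$T\to1-T$ lets us assume $0<G\le N/2$. Define
\begin{equation}\label{h}
h_k=\min(1,k/L),\qquad\sum_{k=1}^Nh_k=2G.
\end{equation}
The second equation fixes $L\ge1$, since the sum decreases continuously from
$N$ to $0$ as $L$ runs over $[1,\infty)$. We shall show that
\begin{equation}\label{main}
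H\le\frac{M_N(G)}{N^{N/2}}\le e^{2N}H,\qquad
H=\prod_{k=1}^{N-1}\Big(\frac{h_k}4\Big)^k.
\end{equation}

Let $X$ be a real symmetric tridiagonal $N\times N$ matrix with $X_{kk}=b_k$
and $X_{k,k+1}=a_k>0$. Let $T_i$ be its eigenvalues, and let $q_i$ be the
components of the last basis vector $e_N$ in an orthonormal eigenbasis. We
compute the volume spanned by $e_N,Xe_N,\dots,X^{N-1}e_N$ in two ways. In the
eigenbasis these vectors have components $q_iT_i^m$, which gives a Vandermonde
determinant. In the original basis they form a triangular array with pivots
$1,\ a_{N-1},\ a_{N-1}a_{N-2},\dots$. Therefore
\begin{equation}\label{krylov}
\Delta(T)\prod_{i=1}^N|q_i|=\prod_{k=1}^{N-1}a_k^{\,k}.
\end{equation}

To get the lower bound in \eqref{main}, set $h_0=0$ and choose
\begin{equation}\label{trial}
a_k=\frac{h_k}4,\quad b_k=\frac{h_{k-1}+h_k}4,\quad
b_N=\frac{h_{N-1}+2h_N}4
\end{equation}
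for $1\le k<N$. The trace is $\frac12\sum_kh_k=G$. In each row, the diagonal
entry plus or minus the sum of the other entries lies in $[0,1]$, so by
Gershgorin's theorem the eigenvalues lie in $[0,1]$. The spectrum is thus a
point of $K_G$. Since $\sum_iq_i^2=1$ implies $\prod_i|q_i|\le N^{-N/2}$,
Eq.~\eqref{krylov} gives $\Delta\ge N^{N/2}H$ at this point.

To get the upper bound, take any $T\in K_G$ with distinct coordinates. Put
$Y=\mathrm{diag}(T_i)$ and $q=N^{-1/2}(1,\dots,1)$. Gram--Schmidt applied to
$q,Yq,\dots,Y^{N-1}q$ yields an orthonormal basis $e_N=q,e_{N-1},\dots,e_1$ in
which $Y$ becomes a matrix $X$ of the above kind, with all $|q_i|=N^{-1/2}$.
We have $0\le X\le1$. Testing this on the two vectors with components
$(\pm1)^k$ for $k\ge m$, and $0$ for $k<m$, gives
\[
0\le\sum_{k=m}^Nb_k\pm2\sum_{k=m}^{N-1}a_k\le N-m+1.
\]
Put $c_k=4a_k$. Taking the minus sign with $m=1$, and then subtracting the two
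expressions for each $m$, we find
\begin{equation}\label{linear}
\sum_{k=1}^{N-1}c_k\le2G,\qquad\sum_{k=m}^{N-1}(c_k-1)\le1.
\end{equation}
Now use $\ln z\le z-1$, together with $k/h_k=\max(k,L)$ and the fact that
$h_k=1$ for $k>L$:
\begin{align*}
\sum_{k<N}&k\ln\frac{c_k}{h_k}\le\sum_{k<N}\max(k,L)\,(c_k-h_k)\\
&=L\sum_{k<N}(c_k-h_k)+\int_L^\infty\!dt\sum_{t<k<N}(c_k-1).
\end{align*}
By \eqref{h} and \eqref{linear}, the first term is at most $Lh_N\le N$. The
integrand is at most $1$ and vanishes for $t\ge N$, so the second term is also
at most $N$. Hence $\prod_ka_k^k\le e^{2N}H$, and \eqref{krylov} completes the
proof of \eqref{main}.

We are left with an elementary sum. Write $G=Nx$ and
$-\ln H=\binom N2\ln4+\Sigma$, where
$\Sigma=\sum_{k<\min(L,N)}k\ln(L/k)$. If $G\ge(N+1)/4$, then $L\le N$ and
\eqref{h} reads $2G=N-L/2+O(1)$. Comparison with
$\int_0^Lt\ln(L/t)\,dt=L^2/4$ gives
\[
\Sigma=(N-2G)^2+O(N)=\tbinom N2\,8(x-\tfrac12)^2+O(N).
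\]
If $G\le(N+1)/4$, then \eqref{h} gives $L=(N+1)/(4x)$, and
\begin{align*}
\Sigma&=\tbinom N2\ln\frac1{4x}+\sum_{k<N}k\ln\frac{N+1}k\\
&=\tbinom N2\big[\tfrac12-\ln(4x)\big]+O(N).
\end{align*}
For $N/4\le G\le(N+1)/4$ the two expressions agree up to $O(N)$. With
$\Phi=\ln4+\Psi_G$, we conclude that
\begin{equation}\label{M}
\ln M_N(Nx)=-\tbinom N2\Phi(x)+O(N\ln N),
\end{equation}
uniformly on the whole interval $0<x<1$. The two regimes differ only in whether
the ramp $k/L$ reaches the ceiling $1$ before $k$ reaches $N$.

The law of the conductance follows at once. Since
\begin{equation}\label{weight}
[T(1-T)]^{\beta/2}\le T^{\beta/2-1}\le[T(1-T)]^{\gamma-1},
\end{equation}
the weight \eqref{jpd} satisfies \eqref{hyp} with $D=\Delta$. By
\eqref{laplace} and \eqref{M},
$\ln I(Nx)=-\frac\beta2N^2\Phi(x)+O(N\ln N)$ on compact subsets of $(0,1)$.
The normalization is
\[
\ln\int_0^NI(g)\,dg=-\tfrac\beta2N^2\ln4+O(N\ln N).
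\]
Here the upper bound uses $\Phi\ge\ln4$, and the lower bound comes from
$|g-N/2|\le1$, where $\Psi_G(g/N)=O(N^{-2})$. Subtracting proves \eqref{lawG}.

We turn to the shot noise. Write $2T_i-1=\epsilon_i\sqrt{u_i}$ with
$\epsilon_i=\pm1$, so that $T_i(1-T_i)=(1-u_i)/4$ and $4P=N-\sum_iu_i$. The
joint density of the $u_i$ is proportional to
\[
F(u)=\prod_iu_i^{-1/2}\sum_\epsilon\Delta(\epsilon\sqrt u\,)^\beta
\prod_iT_i^{\beta/2-1}.
\]
Let $n=\lfloor N/2\rfloor$ and $n'=N-n$. The Laplace expansion of a Vandermonde
determinant along its $n$ columns of odd powers reads
\[
\det\big[(\epsilon_i\sqrt{u_i}\,)^{k-1}\big]
=\sum_{|A|=n}\pm\,\Delta(u_A)\Delta(u_{A^c})
\prod_{i\in A}\epsilon_i\sqrt{u_i}.
\]
Here $u_A=(u_i)_{i\in A}$, and the signs $\pm$ do not depend on $\epsilon$.
There are at most $2^N$ terms. Any one of them is isolated by multiplying by
$\prod_{i\in A}\epsilon_i$ and averaging over $\epsilon$. Consequently, with
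$D(u)=\max_{|A|=n}\Delta(u_A)\Delta(u_{A^c})$,
\[
D(u)\prod_i\sqrt{u_i}\le\max_\epsilon\Delta(\epsilon\sqrt u\,)\le2^ND(u).
\]
Together with \eqref{weight} and $\gamma\le\frac12$, this shows that $F$
satisfies \eqref{hyp}.

The maximum of $D$ on $K_{Ny}$ is that of $M_n(ny_1)M_{n'}(n'y_2)$ subject to
$ny_1+n'y_2=Ny$. Because $\Phi$ is positive and convex,
\[
\tbinom n2\Phi(y_1)+\tbinom{n'}2\Phi(y_2)\ge\tfrac12N(n-1)\,\Phi(y).
\]
At $y_1=y_2=y$ the left side is at most $\frac12Nn\,\Phi(y)$. Thus
\eqref{laplace} and \eqref{M} give
\[
\ln I(Ny)=-\tfrac\beta4N^2\Phi(y)+O(N\ln N)
\]
on compact subsets of $(0,1)$. Normalizing as before replaces $\Phi$ by
$\Psi_G$. Finally $P=Nx$ means $y=1-4x$, and $\Psi_G(1-4x)=\Psi_G(4x)$. This
proves \eqref{lawP} and completes the proof.

The phase transitions of the Coulomb gas, which are the starting point in
\cite{VMB}, can now be read off as consequences. Our upper bounds hold on the
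whole range, so Laplace's method in one variable shows that
$-\frac2{\beta N^2}\ln\langle e^{-\beta pNG/2}\rangle$ converges, for every
real $p$, to $J_G(p)=\min_x[px+\Psi_G(x)]$. Explicitly,
\[
J_G(p)=\begin{cases}
p/2-p^2/32, & |p|\le4,\\
\frac32+\ln(|p|/4)+\min(p,0), & |p|\ge4.
\end{cases}
\]
The corresponding free energy for $Q=N/4-P$ is $J_Q(p)=\frac12J_G(p/2)$. The
transitions are of third order and lie at $p=\pm4$ and $p=\pm8$ respectively.

The matrix \eqref{trial} also displays the charges of the gas conditioned on
$G=Nx$. Fix $0<x<\frac12$ (the range $x>\frac12$ follows by reflection), and
list all coordinates in increasing order. The ordered part of $K_G$ is convex.
Along a direction $v$ with $\sum_iv_i=0$, the second derivative of $\ln\Delta$
is at most $-\sum_{j<k}(v_j-v_k)^2=-N|v|^2$. If $T^*$ is the maximizer, it
follows that
\[
\Delta(T)\le M_N(G)\,e^{-N|T-T^*|^2/2}.
\]
By \eqref{laplace} and the convolution bound, $|T-T^*|^2=O(\ln N)$ with
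conditional probability tending to one. By \eqref{main}, the spectrum of
\eqref{trial} lies within distance $2$ of $T^*$. The charges and this spectrum
therefore have the same limiting density.

To find that density, note that $4L/N$ tends to $p=-\Psi_G'(x)$, and put
$h(s)=\min(1,4s/p)$. The entries of \eqref{trial} vary slowly along the
diagonal except in the last row, so counting closed walks, as in \cite{KVA},
gives
\[
\frac1N\Tr X^m\to\int_0^1\!ds\int_0^\pi\frac{d\theta}\pi
\Big[h(s)\cos^2\frac\theta2\Big]^m.
\]
The limit is a mixture of arcsine laws on the intervals $[0,h(s)]$. Integrating
$1/\big(\pi\sqrt{T(h(s)-T)}\,\big)$ over the $s$ with $h(s)>T$ yields
\[
\varrho(T)=\begin{cases}
\dfrac{4+p-2pT}{4\pi\sqrt{T(1-T)}}\ \text{ on }(0,1), & p\le4,\\[10pt]
\dfrac p{2\pi}\sqrt{\dfrac{4/p-T}T}\ \text{ on }(0,4/p), & p\ge4,
\end{cases}
\]
in agreement with \cite{VMB}. The gas leaves the wall at $T=1$ exactly when the
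ramp stops reaching its ceiling.

To conclude, the large deviation laws for the densities of the conductance and
the shot noise follow, for symmetric ideal leads and every $\beta>0$, from one
determinant identity and a comparison with the profile $\min(1,k/L)$. The error
$O(N\ln N)$ is too coarse to resolve fluctuations of order one around the mean.
We have not rederived the charge densities of the shot noise gas or the
auxiliary results of \cite{VMB} on the moments $\sum_iT_i^n$, neither of which
is needed for \eqref{lawG} and \eqref{lawP}.

\begin{thebibliography}{99}
\bibitem{continuity} We use Young's inequality in the form
$\|f_1*\cdots*f_N\|_\infty\le\prod_i\|f_i\|_r$ with $r=N/(N-1)$. It also shows
that $I$ is the continuous version of the density for large $N$. Indeed, insert
a continuous cutoff $0\le\chi(u_i)\le1$, compactly supported in $(0,1)$, in each
variable. The resulting integral is continuous in $g$, and it differs from $I$
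by at most $Ne^{CN}\|(1-\chi)w\|_r\|w\|_r^{N-1}$, which tends to zero as
$\chi\uparrow1$. In particular $I(0)=I(N)=0$.
\end{thebibliography}

\end{document}
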